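# On the best possible accuracy of a Gaussian approximation of kernel estimates for distribution densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kartashov and Sakhanenko (2018) derived a limit law for a kernel density estimate by coupling it with a Gaussian process. We find how accurate such a coupling can be, with the exact constant and in every dimension $d$. The error is measured in a weighted sup-norm on a compact set near which the density is continuous and positive. The kernel has compact support, and its Fourier transform has a finite absolute moment of positive order. The bandwidth satisfies $h^d=n^{-\eta+o(1)}\to0$ and $nh^d/\log n\to\infty$. For every $z>0$ we find the exact polynomial order of the least possible probability that the error exceeds $z\log n/(nh^d)$. The best accuracy in probability is $(c(K)(2\eta-1)^++o(1))\log n/(nh^d)$, where $c(K)$ is the value of a variational problem and equals $3/14$ for the Epanechnikov kernel. For $\eta>0$ we also obtain the exact asymptotics of the Prokhorov distance.

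**Keywords:** kernel density estimators, strong approximation, optimal coupling, Prokhorov distance, exact constant.

## 1. Introduction

Suppose that $X,X_1,X_2,\dots$ are independent random vectors in $\mathbb R^d$ with a common density $f$, and form the kernel estimate
$$f_n(t)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{t-X_i}{h_n}\Big).$$
Throughout, $h=h_n$, $m=nh^d$ and $l=\log n$. For a set $D$ and a weight $\psi$ put
$$S_n(t):=m\big(f_n(t)-\mathbf Ef_n(t)\big),\qquad \|S_n\|:=\sup_{t\in D}\psi(t)|S_n(t)|.$$
Let $G_n$ be a continuous centered Gaussian process on $D$ with the same covariance as $S_n$.

The limit theorems for $\|S_n\|/\sqrt m$ of Bickel and Rosenblatt [1], of Giné, Koltchinskii and L. Sakhanenko [2], and of Kartashov and A. I. Sakhanenko [3, 4] rest on constructing $S_n$ and $G_n$ close to each other. For $d=1$ and a kernel of bounded variation, the Komlós–Major–Tusnády theorem [5] gives a construction with
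$$\|S_n-G_n\|=O_{\mathbf P}(\log n).\tag{1}$$
Upper bounds for $d\ge2$ were obtained in [6, 7].

Each of these bounds describes one construction, and so gives only a sufficient condition for Gaussian approximation. Our aim is to find what the best construction achieves. That is, we study
$$\pi_n(z):=\inf\mathbf P\big(\|S_n-G_n\|>z\big),$$
where the infimum is over all couplings of the sample with $G_n$.

Under the assumptions of Subsection 2.1 we determine the logarithmic asymptotics of $\pi_n(z\log n)$ for every $z>0$. The answer does not depend on $f$, and the kernel enters through a single number. The order in (1) turns out to be optimal if $h^d=n^{-\eta+o(1)}$ with $\eta>1/2$, and not optimal if $\eta\le1/2$.

The results are stated in Subsection 2.2 and compared with earlier work in Subsection 2.3.

## 2. Main results

### 2.1. Main assumptions.

**(D)** $D$ is a nonempty compact set equal to the closure of its interior. The density $f$ is continuous and positive on an open set containing $D$. The weight $\psi\ge0$ is continuous on $D$, and $\max_D\psi=1$.

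**(H)** $h\to0$, $\ h^d=n^{-\eta+o(1)}$ for some $\eta\in[0,1]$, and $nh^d/\log n\to\infty$.

**(K)** $K\not\equiv0$ is real and has compact support, and for some $\alpha\in(0,1]$
$$K(x)=\int e^{i\langle\omega,x\rangle}\widehat K(\omega)\,d\omega,\qquad\int(1+|\omega|)^\alpha|\widehat K(\omega)|\,d\omega<\infty .$$

Condition (K) holds for the Epanechnikov, triangular, cosine and biweight kernels and for their coordinatewise products in any dimension. It also holds for all nonzero compactly supported kernels in the Sobolev space $H^s(\mathbb R^d)$ with $s>d/2$. The kernel may change sign. We write $K_\infty=\sup|K|$.

Let $\mathcal K$ be the set of all finite sums
$$\phi(x)=\sum_ia_iK(s_i-x),\qquad s_i\in\mathbb R^d,\quad\sum_i|a_i|\le1.\tag{2}$$
Define
$$c(K):=\sup_{\phi\in\mathcal K,\ \phi\not\equiv0}\ \frac{\int\phi^3(x)\,dx}{3\int\phi^2(x)\,dx},\qquad J(y):=\max\Big\{\frac{y+1-2\eta}2,\ y+\frac{1-3\eta}2\Big\}.$$

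### 2.2. Main results.

**Theorem 1.** *Let (D), (H) and (K) hold. Then for every $y>0$*
$$\lim_{n\to\infty}\frac{\log\pi_n\big(c(K)\,y\log n\big)}{\log n}=-\max\{0,J(y)\}.\tag{3}$$
*Moreover, $\pi_n(c(K)\,y\log n)\to1$ if $0<y<2\eta-1$.*

**Corollary 2.** *Under (D), (H) and (K) there are couplings for which*
$$\frac{\|S_n-G_n\|}{\log n}\xrightarrow{\ \mathbf P\ }c(K)(2\eta-1)^+.$$
*For every sequence of couplings and every $z<c(K)(2\eta-1)^+$, this ratio exceeds $z$ with probability tending to one. In particular, couplings with*
$$\sqrt{\log n}\ \|S_n-G_n\|/\sqrt{nh^d}\xrightarrow{\ \mathbf P\ }0\tag{4}$$
*exist if and only if $nh^d/\log^3n\to\infty$.*

Let $\Pi_n$ be the Prokhorov distance in $C(D)$ between the law of $\sqrt{nh^d}\,\psi\,(f_n-\mathbf Ef_n)$ and the centered Gaussian law with the same covariance.

**Corollary 3.** *If (D), (H) and (K) hold with $\eta>0$, then*
$$\Pi_n\sim\min\Big\{1,\ c(K)\,\frac{\log(1/h^d)}{\sqrt{nh^d}}\Big\}.$$

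For several standard kernels the constant is explicit.

**Proposition 4.** *Under (K) we have $0<c(K)<K_\infty/3$.*

*Suppose in addition that $d=1$ and that $K$ is even, Lipschitz and nonincreasing on $[0,\infty)$. Suppose also that $|K'|=\tau(K)$ a.e. on $\{K>0\}$, where $\tau\ge0$ is concave and nonincreasing on $[0,K_\infty]$. Then*
$$c(K)=\int K^3\Big/\Big(3\int K^2\Big).$$
*Thus the kernels $\frac34(1-x^2)$, $\ 1-|x|$ and $\frac\pi4\cos\frac{\pi x}2$ on $[-1,1]$ have $c(K)=3/14$, $1/4$ and $2/9$, respectively.*

### 2.3. Comparison with earlier results.

Relation (4) is the accuracy used in [4, Subsection 5.2] to transfer the double exponential law from the Gaussian process to the estimate. Corollary 2 shows exactly when it is available under our assumptions.

For $d\ge2$, Rio [6] bounded $\|S_n-G_n\|/\sqrt m$ with leading term $m^{-1/(2d)}\sqrt l$. For Lipschitz kernels, Cattaneo and Yu [7] obtained the order $m^{-1/d}\sqrt l+m^{-1/2}l$ and left the optimality of their rates open. Under our assumptions the first of these two terms can be dropped in every dimension, and Theorem 1 gives the best coefficient of the second at every polynomial confidence level. We know of no earlier exact constant for this problem.

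The transition at $\eta=1/2$ occurs when $D$ contains about $\sqrt n$ cubes of side $h$. The same scale appears in Carter's comparison of multinomial and normal experiments [8].

Like the constructions in [5, 6, 7], ours uses quantile transformations of cell frequencies. Applied cell by cell, they lead to the constant $K_\infty/3$, which is never optimal by Proposition 4. The main new step is a further nonlinear transformation of the Gaussian variables that almost preserves their joint law.

**Remark 5.** Theorem 1 does not cover kernels with jumps, sets on which $f$ approaches zero, or the case $nh^d=O(\log n)$. For $\eta\le1/2$, Corollary 2 gives the error $o_{\mathbf P}(\log n)$ but not its exact order.

## 3. Proofs of main results

We write $\|\cdot\|_p$ for the $L^p(\mathbf P)$ norm, $\Phi$ for the standard normal distribution function, and $\overline\Phi=1-\Phi$.

### 3.1. Main auxiliary propositions.

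**Proposition 6.** *Under the assumptions of Theorem 1, for $0<y<y'$ and fixed $p\ge2$,*
$$1-\pi_n(c(K)yl)\le n^{J(y')+o(1)}\,\pi_n(c(K)yl)^{1-1/p}.$$

**Proposition 7.** *Under the assumptions of Theorem 1, for $0<y<y'$,*
$$\pi_n(c(K)y'l)\le n^{-J(y)+o(1)}.$$

These are proved in Sections 4 and 5. To treat the positions of the observations inside small cells we need the following tool, proved in Section 6.

**Proposition 8.** *Let $F_1,\dots,F_n$ be i.i.d. in a separable Hilbert space, with $|F_i|\le1$. They can be coupled with a centered Gaussian vector $G$ having the covariance of $S=\sum(F_i-\mathbf EF_i)$ so that, with an absolute constant $C$,*
$$\|\langle g,S-G\rangle\|_p\le Cp|g|\quad\text{for all vectors $g$ and all }p\ge2.$$

We also use a moment form of Bernstein's inequality [9]. For independent centered $\zeta_i$ in a Hilbert space with $|\zeta_i|\le B$, and $p\ge2$,
$$\Big\|\sum\zeta_i\Big\|_p\le C\Big(\sqrt p\,\big(\textstyle\sum\mathbf E|\zeta_i|^2\big)^{1/2}+pB\Big).\tag{5}$$

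### 3.2. Proof of Theorem 1.

The upper bound in (3) follows from Proposition 7, the continuity of $J$ and the inequality $\pi_n\le1$.

By Proposition 6, either $\pi_n(c(K)yl)\ge1/2$ or $\pi_n(c(K)yl)^{1-1/p}\ge n^{-J(y')+o(1)}$. Letting $y'\downarrow y$ and $p\to\infty$ gives the lower bound.

If $y<2\eta-1$, choose $y'>y$ with $J(y')<0$. Proposition 6 then gives $\pi_n(c(K)yl)\to1$. □

### 3.3. Proofs of Corollaries 2 and 3.

We have $J(y)>0$ for $y>(2\eta-1)^+$. Hence $\pi_n(c(K)y_nl)\to0$ for some sequence $y_n\downarrow(2\eta-1)^+$. Together with the last assertion of Theorem 1, this proves the first two assertions of Corollary 2.

It follows that (4) can be achieved if $m/l^3\to\infty$. Otherwise $\eta=1$, and the lower bound excludes (4).

By Strassen's theorem [10], $\Pi_n=\inf\{\varepsilon>0:\pi_n(\varepsilon\sqrt m)\le\varepsilon\}$. Put
$$\varepsilon_n(y)=c(K)yl/\sqrt m=n^{-(1-\eta)/2+o(1)}.$$
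The function $J$ is strictly increasing and $J(\eta)=(1-\eta)/2$. So Theorem 1 gives, for large $n$:

- $\Pi_n\le\varepsilon_n(y)$ if $y>\eta$;
- $\Pi_n\ge\varepsilon_n(y)$ if $0<y<\eta<1$;
- $\Pi_n\ge\min\{y,\varepsilon_n(y)\}$ if $0<y<\eta=1$, because then $\pi_n(c(K)yl)\to1$.

Since $\Pi_n\le1$ and $\log(1/h^d)\sim\eta l$, Corollary 3 follows. □

### 3.4. Proof of Proposition 4.

The set $\mathcal K$ is symmetric, so $c(K)\ge0$. If $c(K)=0$, then $\int\phi^3=0$ on the linear span of $\mathcal K$. Polarization gives $\int K^2(-x)K(t-x)\,dx=0$ for all $t$. This is impossible, because the Fourier transform of the left side is a product of two nonzero entire functions.

The class $\mathcal K$ is uniformly equicontinuous and bounded by $K_\infty$. If $\sup|\phi|>K_\infty/2$, then $K_\infty/4\le|\phi|\le3K_\infty/4$ on some ball of fixed radius. For such $\phi$, the integral $\int\phi^2(K_\infty-|\phi|)$ is bounded away from zero, while $\int\phi^2\le\int K^2$. For all other $\phi$ we have $\int\phi^3\le\frac12K_\infty\int\phi^2$. Hence $3c(K)<K_\infty$.

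Now let the additional assumptions hold, and put $\lambda=\int K^3/\int K^2$. It suffices to prove $\int\phi^2(\lambda-|\phi|)\ge0$ for $\phi$ as in (2) with $\sum|a_i|=1$. By concavity and monotonicity of $\tau$, almost everywhere
$$|\phi'(x)|\le\sum|a_i|\,\tau(K(s_i-x))\le\tau\Big(\sum|a_i|K(s_i-x)\Big)\le\tau(|\phi(x)|).$$

Let $M=\max|\phi|$. The case $M\le\lambda$ is trivial. For $M>\lambda$ the polynomial
$$g(u)=u^2(\lambda-u)+M(M-\lambda)u=u(M-u)(u+M-\lambda)$$
is nonnegative on $[0,M]$ and nonpositive on $[M,\infty)$. Since $|\phi|$ passes from $0$ to $M$ and back,
$$\int g(|\phi|)\,dx\ge2\int_0^M\frac{g(u)}{\tau(u)}\,du=\int g^+(K)\,dx\ge\int g(K)\,dx=M(M-\lambda)\int K.$$
As $\int|\phi|\le\int K$, the required inequality follows.

In the three examples $\tau(u)$ is proportional to $\sqrt{K_\infty-u}$, to $1$ and to $\sqrt{K_\infty^2-u^2}$. □

### 3.5. Corollary from a theorem of Feller.

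Let $\zeta$ be a sum of independent centered variables bounded in absolute value by $B$. Put $\sigma^2=\mathbf E\zeta^2$ and $\kappa=\mathbf E\zeta^3/\sigma^2$, so that $|\kappa|\le B$. Feller's form of Cramér's theorem [11] gives an absolute constant $C$ such that, for $x\ge0$ with $CB(1+x)\le\sigma$,
$$\Big|\log\frac{\mathbf P(\zeta>\sigma x)}{\overline\Phi(x)}-\frac{\kappa x^3}{6\sigma}\Big|\le C\Big(\frac{B(1+x)}\sigma+\frac{B^2x^4}{\sigma^2}\Big).\tag{6}$$

**Lemma 9.** *Let $B$ be fixed and $\sigma^2/l\to\infty$. Uniformly in $u=O(\sqrt l)$, the quantile of $\zeta$ of order $\Phi(u)$ equals $\sigma u+\kappa u^2/6+o(l)$.*

*Proof.* Put $U(x)=\Phi^{-1}(\mathbf P(\zeta\le\sigma x))$. For $s\ge-1$, the function $-(\log\overline\Phi)'(s)$ equals $s+O(1/(2+s))$ and has exact order $2+s$. Hence (6) gives, for $0\le x=O(\sqrt l)$,
$$U(x)=x-\frac{\kappa x^2}{6\sigma}+O\Big(\frac1\sigma+\frac{|x|^3}{\sigma^2}\Big)=x-\frac{\kappa x^2}{6\sigma}+o\Big(\frac l\sigma\Big).$$
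Applying (6) to $-\zeta$ gives the same for negative $x$.

For fixed $\varepsilon>0$, the points $x_\pm=u+(\kappa u^2/6\pm\varepsilon l)/\sigma$ equal $u+o(\sqrt l)$. They therefore satisfy $U(x_-)<u<U(x_+)$ for large $n$. □

### 3.6. Corollary from Condition (K).

**Lemma 10.** *There is a function $\beta(\delta)>0$, depending only on $K$ and tending to zero as $\delta\to0$, with the following property. Let $Y,Y_1,\dots,Y_\nu$, $\nu\ge0$, be i.i.d. in a cube of side $\delta\le1$. They can be coupled with a continuous centered Gaussian process $B(t)$ having the covariance of $K(t-Y)$ so that*
$$\Delta(t):=\sum_{i\le\nu}\big(K(t-Y_i)-\mathbf EK(t-Y)\big)-\sqrt\nu\,B(t)$$
*satisfies, for all $p\ge2$,*
$$\big\|\sup_t|\Delta(t)|\big\|_p\le p\,\beta(\delta),\qquad\big\|\sup_t|B(t)|\big\|_p\le\sqrt p\,\beta(\delta).$$

*Proof.* Let $w(\omega)=\min\{1,\delta|\omega|\}$. By dominated convergence, the total mass $\beta_0$ of the measure $w(\omega)(1+|\omega|)^\alpha|\widehat K(\omega)|\,d\omega$ tends to zero with $\delta$. Regard the complex $L^2$ space of this measure as a real Hilbert space. Fix a point $x_0$ of the cube and put
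$$F_x=\frac{e^{-i\langle\omega,x\rangle}-e^{-i\langle\omega,x_0\rangle}}{w(\omega)},\qquad\overline{g_t}=\frac{e^{i\langle\omega,t\rangle}\widehat K(\omega)}{(1+|\omega|)^\alpha|\widehat K(\omega)|}.$$
Then $\langle g_t,F_x\rangle=K(t-x)-K(t-x_0)$. For $x$ in the cube,
$$|F_x|\le2\sqrt{d\beta_0},\qquad|g_t|\le\sqrt{\beta_0},\qquad|g_t-g_s|\le2\sqrt{\beta_0}\,|t-s|^\alpha.$$

For $\nu\ge1$, apply Proposition 8, after scaling, to the vectors $F_{Y_i}$, and set $B(t)=\langle g_t,G\rangle/\sqrt\nu$. For $\nu=0$ take any $B$ with this law. We obtain
$$\|\Delta(t)\|_p\le Cp\beta_0,\qquad\|\Delta(t)-\Delta(s)\|_p\le Cp\beta_0|t-s|^\alpha.$$
The Gaussian process $B$ satisfies the same bounds with $\sqrt p$ in place of $p$.

Both processes vanish outside a cube of fixed size. Chaining over dyadic grids bounds the suprema at the cost of a factor $C\sum_{i\ge0}2^{id/p-i\alpha}$, which is bounded for $p\ge2d/\alpha$. Smaller $p$ follow by monotonicity. □

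## 4. Proof of Proposition 6

The idea is to count high values of a linear functional of the process at many separated places. The count is larger for $S_n$ than for $G_n$, and an accurate coupling would contradict this.

### 4.1. The counting statistic.

Choose $\theta\in(0,1)$ and $\phi$ of the form (2) so that $\kappa_0:=\int\phi^3/\int\phi^2$ satisfies
$$\kappa_0y'/3>z:=c(K)y/\theta.\tag{7}$$
Choose a ball $U\subset D$ on which $\psi\ge\theta$ and for which $q:=\mathbf P(X\in U)\le1/2$. There are points $t_1,\dots,t_M$, with $M\asymp h^{-d}$, such that all the points $t_k+hs_i$ lie in $U$ and the functions $\phi_k(x)=\phi((x-t_k)/h)$ have disjoint supports in $U$.

For an arbitrary coupling put
$$A_k=\sum_ia_iS_n(t_k+hs_i)=\sum_{j\le n}\big(\phi_k(X_j)-\mathbf E\phi_k(X)\big),\qquad A_k^*=\sum_ia_iG_n(t_k+hs_i).$$
These variables have a common variance $\sigma_k^2$. By (D), uniformly in $k$,
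$$\sigma_k^2\sim\tilde\sigma_k^2:=n\mathbf E\phi_k^2(X)\asymp m,\qquad\mathbf EA_k^3/\sigma_k^2\to\kappa_0.$$

Let $u=\sqrt{2y'l}$ and
$$T_1=\sum_k\mathbf 1\{A_k>\sigma_ku+zl\},\qquad T_2=\sum_k\mathbf 1\{A_k^*>\sigma_ku\},\qquad T=T_1-T_2.$$
Outside the event $\mathcal E=\{\|S_n-G_n\|>c(K)yl\}$ we have $|A_k-A_k^*|\le zl$ for all $k$, and so $T\le0$. Therefore
$$(1-\mathbf P(\mathcal E))\,\mathbf ET\le\mathbf E[\mathbf ET-T;\mathcal E^c]=\mathbf E[T-\mathbf ET;\mathcal E]\le\|T-\mathbf ET\|_p\,\mathbf P(\mathcal E)^{1-1/p}.\tag{8}$$

### 4.2. Its mean and fluctuations.

By Lemma 9 and (7), the quantile of $A_k$ of order $\Phi(u-1/\sigma_k)$ equals $\sigma_ku+\kappa_0y'l/3+o(l)$ and eventually exceeds $\sigma_ku+zl$. Hence
$$\mathbf ET\ge\sum_k\big(\overline\Phi(u-1/\sigma_k)-\overline\Phi(u)\big)\ge n^{\eta-y'-(1-\eta)/2+o(1)}.\tag{9}$$

To bound the fluctuations we compare each marginal model with an independent one.

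First replace the sample by a Poisson process of intensity $nf$. Then the $A_k$ become independent, with variances $\tilde\sigma_k^2$. On configurations of $j$ points in $U$, the density of the original law with respect to the new one is
$$\frac{\mathbf P(\mathrm{Poisson}(n(1-q))=n-j)}{\mathbf P(\mathrm{Poisson}(n)=n)}.$$
By Stirling's formula this is bounded by an absolute constant.

Next, $(A_k^*)$ has covariance $\operatorname{diag}(\tilde\sigma_k^2)-ee^{\top}$, where $e_k=\sqrt n\,\mathbf E\phi_k(X)$. The Cauchy–Schwarz inequality gives $\sum e_k^2/\tilde\sigma_k^2\le q\le1/2$. So the density of $(A_k^*)$ is at most $\sqrt2$ times that of independent centered normal variables with variances $\tilde\sigma_k^2$.

In the independent models each indicator has mean at most $n^{-y'+o(1)}$. In the Poisson model this follows from Bernstein's inequality, since $u=o(\sigma_k)$. By (5) and the two density bounds, each of $T_1,T_2$ is within $L^p$ distance $n^{(\eta-y')^+/2+o(1)}$ of a constant. Thus
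$$\|T-\mathbf ET\|_p\le n^{(\eta-y')^+/2+o(1)}.\tag{10}$$

The right side of (10) divided by that of (9) is $n^{J(y')+o(1)}$, and neither depends on the coupling. Proposition 6 now follows from (8). □

## 5. Proof of Proposition 7

### 5.1. Main considerations.

Put $Y=X/h$ and $Y_i=X_i/h$, and work with
$$S(t):=S_n(ht)=\sum_{i\le n}\big(K(t-Y_i)-\mathbf EK(t-Y)\big),\qquad t\in D/h.$$
Divide $\mathbb R^d$ into cells $Q_j=\delta(j+[0,1)^d)$, $j\in\mathbb Z^d$, and let
$$K_j(t)=\delta^{-d}\int_{Q_j}K(t-x)\,dx.$$

If the cell frequencies are obtained from normal variables $\xi_j$ by quantile transformations, the main error is $\frac16\sum\xi_j^2K_j(t)$. Moving $\xi$ along spheres allows us to replace the vector $(\xi_j^2)$ by any vector $v$ with $\langle\xi,v\rangle=\sum\xi_j^3$. By duality, the best choice of $v$ produces $c(K)$. Where $\xi$ is unusually large we remove the error altogether and pay for this in total variation. All this has to be done locally, because the number of cells grows.

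A *window* is a lattice cube $W\subset\mathbb Z^d$ with $R^d$ points, and $\partial W$ denotes its $r$ outer layers. Restrictions of a vector $\xi$ are written $\xi_W$ and $\xi_{\partial W}$. For $v\in\mathbb R^W$ put
$$N(v)=\sup_{t\in\mathbb R^d}\Big|\sum_{j\in W}v_jK_j(t)\Big|.$$
The $K_j$ are translates of one nonzero compactly supported function. They are therefore linearly independent, and $N$ is a norm.

### 5.2. Main lemmas.

**Lemma 11.** *For every $\varepsilon>0$ and every sufficiently small $\delta>0$ there is an integer $r$ with the following properties.*

*(a) For each $t$, the set $\Lambda(t)$ of indices of cells meeting the support of $K(t-\cdot)$ lies in a lattice cube of side $r$.*

*(b) For all $R>2r$ and $\phi\in\mathcal K$, the averages $\phi_j$ of $\phi$ over the cells $Q_j$ satisfy*
$$\Big|\sum_W\phi_j^3\Big|\le(3c(K)+\varepsilon)\sum_W\phi_j^2+K_\infty\sum_{\partial W}\phi_j^2.$$

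*Proof.* Let $K$ vanish outside $[-L,L]^d$, where $L\ge1$. Put $s=\lceil L/\delta\rceil$ and $r=3sk$, with $k\ge2$ chosen below. Then (a) holds.

Assertion (b) is obvious if $\max_W|\phi_j|\le\varepsilon$. Otherwise, since $\mathcal K$ is uniformly equicontinuous and $\delta R\ge1$, for small $\delta$ we have
$$\delta^d\sum_W\phi_j^2\ge b_0>0,\tag{11}$$
where $b_0$ depends only on $K$ and $\varepsilon$.

Remove from $W$ its $(3i-1)s$ outer layers, for $i=1,\dots,k$. The remaining cells form $k$ concentric cubes in $\mathbb R^d$, whose boundaries have disjoint $L$-neighbourhoods in the maximum norm. In one of these neighbourhoods, the points $s_i$ of (2) carry coefficients of total absolute value at most $1/k$. Call the corresponding cube $Q$ and its index set $W'$.

Let $\tilde\phi\in\mathcal K$ be the part of the sum (2) with $s_i\in Q$. Then
$$\int|\phi\mathbf 1_Q-\tilde\phi|\le k^{-1}\int|K|.$$
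The step function $\bar\phi=\sum_{W'}\phi_j\mathbf 1_{Q_j}$ satisfies
$$\int|\bar\phi-\phi\mathbf 1_Q|\le\sup_t\sum_j\int_{Q_j}|K(t-x)-K_j(t)|\,dx\le C\delta^\alpha,$$
because $K$ is Hölder continuous of order $\alpha$.

All these functions are bounded by $K_\infty$, and $|\int\tilde\phi^3|\le3c(K)\int\tilde\phi^2$. Hence
$$\delta^d\Big|\sum_{W'}\phi_j^3\Big|\le3c(K)\,\delta^d\sum_{W'}\phi_j^2+C(\delta^\alpha+1/k),$$
with $C$ depending only on $K$. For small $\delta$ and large $k$ the last term is at most $\varepsilon b_0$. Now (b) follows from (11) and the inclusion $W\setminus W'\subset\partial W$. □

**Lemma 12.** *For $\varepsilon,\delta,r,R$ as in Lemma 11 there is a map $v:\mathbb R^W\to\mathbb R^W$, smooth off the origin and positively homogeneous of degree two, such that*
$$\langle\xi,v(\xi)\rangle=\sum_W\xi_j^3,\qquad N(v(\xi))\le(3c(K)+2\varepsilon)|\xi|^2+K_\infty|\xi_{\partial W}|^2.\tag{12}$$

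*Proof.* The unit ball of the dual norm $N^*$ is the absolutely convex hull of the compact set $\{(K_j(t))_{j\in W}:t\in\mathbb R^d\}$. So it equals $\{(\phi_j)_{j\in W}:\phi\in\mathcal K\}$.

Let $|\xi|=1$. Lemma 11, applied to $\xi/N^*(\xi)$, gives
$$\Big|\sum\xi_j^3\Big|\le N^*(\xi)\big(3c(K)+\varepsilon+K_\infty|\xi_{\partial W}|^2\big).$$
Choose $e$ with $N(e)=1$ and $\langle\xi,e\rangle=N^*(\xi)$. The vector $v_0=e\sum\xi_j^3/N^*(\xi)$ satisfies (12) at $\xi$, with strict inequality.

For unit vectors $\zeta$ near $\xi$, the smooth map
$$\zeta\mapsto v_0+\Big(\sum\zeta_j^3-\langle\zeta,v_0\rangle\Big)\zeta$$
therefore satisfies (12). Both conditions in (12) are convex in $v$, so a smooth partition of unity on the sphere joins these local maps. Extend the result by homogeneity. □

### 5.3. A transformation of the Gaussian variables.

Fix $y>0$, $\varepsilon\in(0,1)$, and $\delta,r,R$ as above. We use translates of the same map $v$ in all windows and write $v^W=v(\xi_W)$. In the rest of this section the bounds $O(\cdot)$ and $o(\cdot)$ are nonrandom and uniform in $j$ and $t$. They may depend on the fixed parameters.

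Choose $d_*>0$ so that $f$ is continuous and positive on the closed $3d_*$-neighbourhood of $D$. Let $\Lambda$ be the set of $j$ for which $hQ_j$ meets the $d_*$-neighbourhood of $D$. Put $p_j=\mathbf P(Y\in Q_j)$ and $m_j=np_j$. For large $n$ and $j\in\Lambda$,
$$|\Lambda|\asymp h^{-d},\qquad p_j\asymp h^d,\qquad1-\sum_\Lambda p_j\ge\mathrm{const}>0.$$
Also $m_i/m_j\to1$ uniformly over $i,j\in\Lambda$ at bounded distance.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^\Lambda$, and put $b=y+3$. Let $\Omega$ be the event that
$$|\xi|^2\le2|\Lambda|+4bl\quad\text{and}\quad|\xi_{I\cap\Lambda}|^2\le2bl\ \text{ for every lattice cube $I$ of side }3R.\tag{13}$$
The tail bounds for chi-square variables give $\mathbf P(\Omega^c)=O(n^{-y-1})$. Since $J(y)\le y+1/2$, events of such probability can be neglected.

Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,2y]$ and $0$ on $[2y+\varepsilon,\infty)$. Write $\chi_W=\chi(|\xi_W|^2/l)$.

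**Lemma 13.** *One can couple $\xi$ with a standard Gaussian vector $\xi'\in\mathbb R^\Lambda$ so that, with probability at least $1-n^{-J(y)+o(1)}$, the event $\Omega$ occurs and, for all $j\in\Lambda$,*
$$\sqrt{m_j}\,(\xi_j'-\xi_j)=\frac1{6R^d}\sum_{W:\,j\in W\subset\Lambda}\big(\xi_j^2-\chi_Wv_j^W\big)+o(l).\tag{14}$$

*Proof.* We first build a vector field in one window. Put $w_j=\xi_j^2-v_j^W$, so that $\langle\xi_W,w\rangle=0$ by (12). Let $\chi_0$ be smooth, equal to $0$ near zero and to $1$ on $[1,\infty)$. Let $\chi_1$ be smooth, compactly supported and equal to $1$ on $[0,3b]$. For $j,k\in W$ define
$$a_{jk}=\chi_0(|\xi_W|^2)\,\chi_W\,\frac{w_j\xi_k-w_k\xi_j}{|\xi_W|^2},$$
$$V_j^W=\sum_{k\in W}(\xi_ka_{jk}-\partial_ka_{jk})+(1-\chi_W)\,\chi_1(|\xi_W|^2/l)\,\xi_j^2.\tag{15}$$
Set $V_j^W=0$ for $j\notin W$.

The fraction in $a_{jk}$ is homogeneous of degree one, so the first derivatives of $a_{jk}$ are $O(1)$. Moreover, $\sum_k\xi_ka_{jk}=\chi_0\chi_Ww_j$. Thus $V^W$ is smooth, is compactly supported in $\xi_W$, is $O(l)$, and
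$$V_j^W=\xi_j^2-\chi_Wv_j^W+O(1)\quad\text{for }j\in W,\ |\xi_W|^2\le3bl.\tag{16}$$

Let $\gamma$ be the standard Gaussian density, and write $\operatorname{div}_\gamma V=\gamma^{-1}\operatorname{div}(\gamma V)$. The sum in (15) equals $-\gamma^{-1}\sum_k\partial_k(\gamma a_{jk})$. Since $a_{jk}=-a_{kj}$, it contributes nothing to $\operatorname{div}_\gamma V^W$.

Consequently $\operatorname{div}_\gamma V^W$ is $O(l^{3/2})$ and vanishes unless $|\xi_W|^2\ge2yl$, an event of probability $n^{-y+o(1)}$. It has mean zero by integration by parts.

Now put
$$V=\sum_{W\subset\Lambda}\frac{V^W}{6R^d\sqrt{m_W}},\qquad m_W=\min_{j\in W}m_j.$$
Terms from disjoint windows are independent, and each window meets boundedly many others. Estimating $\operatorname{div}_\gamma V$ once by the triangle inequality and once through its variance, we get
$$\mathbf E|\operatorname{div}_\gamma V(\xi)|\le n^{o(1)}m^{-1/2}\min\{n^{\eta-y},\,n^{(\eta-y)/2}\}=n^{-J(y)+o(1)}.\tag{17}$$

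The field $V$ and its derivatives are bounded. Let $T_s$ be its flow. For smooth compactly supported $\varphi$,
$$\frac d{ds}\mathbf E\varphi(T_s\xi)=\mathbf E\langle V,\nabla(\varphi\circ T_s)\rangle(\xi)=-\mathbf E\big[\varphi(T_s\xi)\operatorname{div}_\gamma V(\xi)\big].$$
Hence (17) bounds the total variation distance between the laws of $T_1\xi$ and $\xi$. A maximal coupling gives a standard Gaussian vector $\xi'$ with $\mathbf P(\xi'\ne T_1\xi)\le n^{-J(y)+o(1)}$.

For $0\le s\le1$ each coordinate moves by $O(l/\sqrt m)$, which is $o(\sqrt l)$ by (H). So on $\Omega$ the trajectory stays in all the regions $|\xi_W|^2\le3bl$. In such a region the function $\xi_j^2-\chi_Wv_j^W$ has Lipschitz constant $O(\sqrt l)$, and it therefore changes by $o(l)$ along the trajectory. Integrating (16) gives (14). □

### 5.4. Approximation of the cell frequencies.

**Lemma 14.** *One can couple the frequencies $\nu_j=\#\{i\le n:Y_i\in Q_j\}$, $j\in\Lambda$, with a centered Gaussian vector $(\Gamma_j)$ of the same covariance so that the following holds with probability at least $1-n^{-J(y)+o(1)}$. The errors $E_j=\nu_j-m_j-\Gamma_j$ are $O(l)$, and for all $t\in D/h$*
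$$\Big|\sum_jE_jK_j(t)\Big|\le\Big[\Big(1+\frac rR\Big)^d\frac{(3c(K)+2\varepsilon)(2y+\varepsilon)}6+\frac{K_\infty bdr}R+o(1)\Big]\,l,\tag{18}$$
$$\sum_{j\in\Lambda(t)}(\sqrt{\nu_j}-\sqrt{m_j})^2\le3bl.\tag{19}$$

*Proof.* Order $\Lambda$ arbitrarily and put
$$q_j=1-\sum_{i<j}p_i,\qquad\theta_j=p_j/q_j,\qquad\sigma_j^2=m_j(1-\theta_j),\qquad n_j=n-\sum_{i<j}\nu_i.$$
Define $\nu_j$ recursively as the quantile of order $\Phi(\xi_j)$ of the binomial law with parameters $n_j$ and $\theta_j$. This gives the required multinomial law. We have
$$\nu_j-m_j=-\theta_j\sum_{i<j}(\nu_i-m_i)+(\nu_j-n_j\theta_j),$$
where the last terms are uncorrelated and have variances $\sigma_j^2$. Therefore the recursion
$$\Gamma_j=-\theta_j\sum_{i<j}\Gamma_i+\sigma_j\xi_j'$$
defines a Gaussian vector with the required covariance.

By Hoeffding's inequality, $|n_j-nq_j|\le\sqrt{bnl}$ for all $j$, except with probability $O(n^{-y-1})$. We work on the intersection of this event with the event of Lemma 13. There
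$$\sqrt{n_j\theta_j(1-\theta_j)}=\sigma_j+O(\sqrt{lh^d}).$$
Lemma 9, with $\kappa=1-2\theta_j\to1$, gives
$$\nu_j-n_j\theta_j=\sigma_j\xi_j+\xi_j^2/6+o(l).\tag{20}$$
In particular,
$$|\sqrt{\nu_j}-\sqrt{m_j}|\le|\nu_j-m_j|/\sqrt{m_j}\le|\xi_j|+o(\sqrt l),$$
and (19) follows from (13).

Put $e_j=\nu_j-n_j\theta_j-\sigma_j\xi_j'$. By (20),
$$e_j=\xi_j^2/6-\sigma_j(\xi_j'-\xi_j)+o(l).$$
So (13) and (14) give $e_j=O(l)$ and
$$\sum_\Lambda|e_j|\le O(1)|\xi|^2+o(l|\Lambda|)=o(l|\Lambda|).$$
The recursion $E_j=e_j-\theta_j\sum_{i<j}E_i$ implies $|\sum_{i\le j}E_i|\le\sum_{i\le j}|e_i|$. Since $\theta_j=O(1/|\Lambda|)$, we conclude that $E_j=e_j+o(l)$.

Let $t\in D/h$. For large $n$, all windows meeting $\Lambda(t)$ lie in $\Lambda$. Each $j\in\Lambda(t)$ belongs to exactly $R^d$ of them, so the terms $\xi_j^2$ in (14) and (20) cancel. Thus
$$\Big|\sum_jE_jK_j(t)\Big|\le\frac1{6R^d}\sum_{W\cap\Lambda(t)\ne\emptyset}\chi_WN(v^W)+o(l).$$
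By (12) and the choice of $\chi$,
$$\chi_WN(v^W)\le(3c(K)+2\varepsilon)(2y+\varepsilon)\,l+K_\infty|\xi_{\partial W}|^2.$$
At most $(R+r)^d$ windows meet $\Lambda(t)$, and they all lie in one lattice cube of side $3R$. Each site belongs to $\partial W$ for at most $2drR^{d-1}$ windows. Now (18) follows from (13). □

### 5.5. Completion of the proof.

Given $(\xi,\xi')$, apply Lemma 10 independently in each cell $Q_j$, $j\in\Lambda$, to $\nu_j$ points with the conditional law of $Y$ in $Q_j$. Call the resulting processes $B_j$ and $\Delta_j$. Draw the remaining points from the conditional law outside these cells, and put all $n$ points in random order. This gives the sample $Y_1,\dots,Y_n$.

The conditional law of $(B_j)$ does not depend on $(\xi,\xi')$. So the $B_j$ are independent of each other and of $(\Gamma_j)$. With $\overline K_j(t)=\mathbf E[K(t-Y)\mid Y\in Q_j]$, the process
$$G(t)=\sum_{j\in\Lambda}\big(\Gamma_j\overline K_j(t)+\sqrt{m_j}\,B_j(t)\big)$$
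is therefore centered, continuous and Gaussian. Conditioning $S$ on the frequencies shows that $S$ and $G$ have the same covariance on $D/h$. Moreover,
$$S(t)-G(t)=\sum_{\Lambda(t)}E_j\overline K_j(t)+\sum_{\Lambda(t)}\Delta_j(t)+\sum_{\Lambda(t)}(\sqrt{\nu_j}-\sqrt{m_j})B_j(t).\tag{21}$$

By (D), $\overline K_j(t)=K_j(t)+o(1)$. Hence the first sum in (21) obeys the bound (18).

For the other two sums put
$$Z_j=\sup_t|\Delta_j(t)|/\beta(\delta)+\sup_tB_j^2(t)/\beta^2(\delta).$$
These variables are conditionally independent. By Lemma 10, $\mathbf E[e^{c_0Z_j}\mid\xi,\xi']\le2$ for an absolute constant $c_0>0$. So, except with probability $O(|\Lambda|n^{-b})=O(n^{-y-1})$, their sum over every lattice cube of side $r$ is at most $bl/c_0$.

By (19) and the Cauchy–Schwarz inequality, the last two sums in (21) are then at most $Cb\beta(\delta)l$ in absolute value, with $C$ absolute.

Given $y'>y$, choose first $\varepsilon$ small, then $\delta$ small, and then $R$ large. For large $n$, the total bound on $|S(t)-G(t)|$ is below $c(K)y'l$ for all $t\in D/h$. It fails with probability at most $n^{-J(y)+o(1)}$. Since $\psi\le1$, Proposition 7 follows. □

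## 6. Proof of Proposition 8

The notation of this section is independent of that in Sections 4 and 5, and all constants are absolute.

We use the exchangeable pairs and Hermite expansions of Bonis [12] and of Fang and Koike [13]. The coupling is in the spirit of the martingale embeddings of Eldan, Mikulincer and Zhai [14], and we estimate it by the forward and backward martingales of Lyons and Zheng [15]. Ruan [16] uses related ideas to obtain dimension-free mean square bounds.

### 6.1. Two reductions.

We may assume that $F_1$ takes finitely many values. Indeed, approximate $F_1$ in $L^2$ by such vectors in the unit ball. The corresponding sums and Gaussian vectors converge in law, so their joint laws are tight. The moment bounds pass to a limit point by Fatou's lemma. The summands are then drawn from their conditional law given $S$.

Next replace $F_i$ by
$$V_i=\big((j+1)^{-1}F_i^{\otimes j}\big)_{j\ge0},$$
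a vector in the Hilbert sum of tensor powers. Since $F_i$ is twice a component of $V_i$, it suffices to treat $S=\sum(V_i-\mathbf EV_i)$. We have $|V_i|\le2$, and any two values of $V_i$ are at distance at most $2$.

This replacement lets the first tensor moment control all the others. The sequence $c_j=(j+1)^{-2}$ satisfies $c*c\le7c$. Hence, for any signed measure $\mu$ on the values of $F_1$ and any $k\ge0$,
$$\Big|\int V_1^{\otimes k}d\mu\Big|^2=\sum_j(c^{*k})_j\Big|\int F_1^{\otimes j}d\mu\Big|^2\le9^k\Big|\int V_1\,d\mu\Big|^2.\tag{22}$$

Let $\mathbb H$ be the finite-dimensional span of the differences of the values of $V_1$. The covariance $\Sigma$ of $S$ is positive definite on $\mathbb H$. It is enough to consider $g\in\mathbb H$ with $|g|=1$.

### 6.2. An identity for the sum.

Let $(V_i')$ be an independent copy of $(V_i)$, and let $D_i=V_i'-V_i$. For $a\in\mathbb H$ put
$$T_k(a)=\sum_i\langle a,D_i\rangle D_i^{\otimes k},\qquad U(a)=\tfrac12\big(T_1(a)-\mathbf ET_1(a)\big)=\tfrac12T_1(a)-\Sigma a.$$

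**Lemma 15.** *For every entire function $\Psi$ on $\mathbb H$,*
$$\mathbf E\big[\langle a,S\rangle\Psi(S)-\langle\Sigma a,\nabla\Psi(S)\rangle\big]=\mathbf E\langle U(a),\nabla\Psi(S)\rangle-\sum_{k\ge3}\frac{k-2}{4\,k!}\mathbf E\langle T_k(a),\nabla^k\Psi(S)\rangle.\tag{23}$$
*Moreover, for $k\ge1$ and $p\ge2$,*
$$|\mathbf ET_k(a)|\le2\cdot5^k|\Sigma a|,\qquad\|T_k(a)-\mathbf ET_k(a)\|_p\le C2^k\big(\sqrt p\,|\Sigma^{1/2}a|+p|a|\big).\tag{24}$$

*Proof.* Let $t_k=\mathbf E\langle T_k(a),\nabla^k\Psi(S)\rangle$, so that $t_0=-\mathbf E\langle a,S\rangle\Psi(S)$. Interchanging $V_i$ and $V_i'$ gives
$$\sum_i\mathbf E\langle a,D_i\rangle\Psi(S+D_i)=-t_0,\qquad\sum_i\mathbf E\langle a,D_i\rangle\langle D_i,\nabla\Psi(S+D_i)\rangle=t_1.$$
By Taylor expansion these identities read
$$-t_0=\frac12\sum_{k\ge1}\frac{t_k}{k!},\qquad0=\sum_{k\ge2}\frac{t_k}{(k-1)!}.$$
Subtracting one quarter of the second from the first gives (23).

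The second bound in (24) follows from (5). For the first, write
$$\langle a,D_1\rangle=\langle a,V_1'-\mathbf EV_1\rangle-\langle a,V_1-\mathbf EV_1\rangle$$
and expand $D_1^{\otimes k}$. By (22),
$$\big|n\mathbf E\langle a,V_1-\mathbf EV_1\rangle V_1^{\otimes j}\big|\le3^j|\Sigma a|.$$
By independence, each of the two parts has norm at most $\sum_j\binom kj3^j2^{k-j}|\Sigma a|=5^k|\Sigma a|$. □

### 6.3. Construction of the coupling.

Put $A=\Sigma^{-1}$, $M_t=e^{-tA}$ and $\Sigma_t=\Sigma(I-M_t^2)$. Let $B$ be a Brownian motion in $\mathbb H$, independent of the variables above, and let
$$dZ_t=-AZ_t\,dt+\sqrt2\,dB_t,\qquad Z_0=S.$$
Then $Z_t=M_tS+\Sigma_t^{1/2}\zeta_t$, where $\zeta_t$ is standard Gaussian and independent of $(V_i,V_i')$. For $t>0$ the density $\rho_t$ of $Z_t$ is a finite mixture of Gaussian densities with a common covariance. Checking on eigenvectors gives
$$\Sigma_t\le2tI,\qquad\|\Sigma_t^{-1/2}M_t\|_{\mathrm{op}}\le(2t)^{-1/2}.\tag{25}$$

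For $0<s<t$ define
$$\overline B_t-\overline B_s=B_t-B_s+\sqrt2\int_s^t\nabla\log\rho_u(Z_u)\,du.$$
The time reversal theorem for diffusions [17] shows that, for each $T$, the process $(\overline B_{T-s}-\overline B_T)_{0\le s<T}$ is a Brownian motion in the filtration of $(Z_{T-s})$. In particular, $\overline B$ extends to a Brownian motion on $[0,\infty)$. Thus
$$G:=-\sqrt2\int_0^\infty M_t\,d\overline B_t$$
is Gaussian with covariance $\Sigma$. This coupling does not depend on $p$ or $g$.

With $v_t(z)=Az+\nabla\log\rho_t(z)$ we have
$$d(M_tZ_t)=-2M_tv_t(Z_t)\,dt+\sqrt2M_t\,d\overline B_t.$$
Integrate from time $p$ and use $M_TZ_T\to0$. With the limit taken in probability,
$$S-G=(S-M_pZ_p)+\sqrt2\int_0^pM_t\,d\overline B_t+2\lim_{T\to\infty}\int_p^TM_tv_t(Z_t)\,dt.\tag{26}$$

Here $S-M_pZ_p=(I-M_p^2)S-M_p\Sigma_p^{1/2}\zeta_p$. By (25), the variable $\langle g,(I-M_p^2)S\rangle$ has variance at most $2p$, and its summands are bounded by $2$. The two Gaussian terms also have variance at most $2p$ in the direction $g$. By (5), the first two terms of (26) therefore contribute at most $Cp$ to $\|\langle g,S-G\rangle\|_p$.

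### 6.4. Estimate of the integral.

Fix $t\ge p$ and put $a_t=AM_t^2g$. Then
$$|\Sigma a_t|\le1,\qquad|\Sigma^{1/2}a_t|\le t^{-1/2},\qquad|a_t|\le t^{-1},\qquad\int_0^\infty|\Sigma^{1/2}a_s|^2ds=\tfrac14.\tag{27}$$

For smooth compactly supported $\varphi$, the function $\Psi(s)=\mathbf E\varphi(M_ts+\Sigma_t^{1/2}\zeta_t)$ is entire. Integrating by parts, first against $\rho_t$ and then in $\zeta_t$, we obtain
$$\begin{aligned}\mathbf E\big[\varphi(Z_t)\langle M_tg,v_t(Z_t)\rangle\big]&=\mathbf E\big[\langle AM_tg,Z_t\rangle\varphi(Z_t)-\langle M_tg,\nabla\varphi(Z_t)\rangle\big]\\&=\mathbf E\big[\langle a_t,S\rangle\Psi(S)-\langle\Sigma a_t,\nabla\Psi(S)\rangle\big].\end{aligned}$$
Apply (23), and integrate by parts $k$ times in $\zeta_t$ in the $k$th term of the series. The last expression becomes
$$\mathbf E\langle M_tU(a_t),\nabla\varphi(Z_t)\rangle+\mathbf E[\varphi(Z_t)\mathcal R_t],$$
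where
$$\mathcal R_t=-\sum_{k\ge3}\frac{k-2}{4\,k!}\big\langle(\Sigma_t^{-1/2}M_t)^{\otimes k}T_k(a_t),H_k(\zeta_t)\big\rangle$$
and $H_k$ is the Hermite tensor of order $k$.

Let $u_t(z)=\mathbf E[M_tU(a_t)\mid Z_t=z]$. It is a convex combination of finitely many vectors with smooth weights, so it is smooth, and it is bounded for $t\in[p,T]$. Since $\varphi$ is arbitrary,
$$\langle M_tg,v_t(Z_t)\rangle=-\frac{\operatorname{div}(\rho_tu_t)}{\rho_t}(Z_t)+\mathbf E[\mathcal R_t\mid Z_t].\tag{28}$$

Consider the second term of (28). Hypercontractivity [18] gives
$$\|\langle T,H_k(\zeta_t)\rangle\|_p\le p^{k/2}\sqrt{k!}\,|T|$$
for a nonrandom symmetric tensor $T$. By (24) and (27), $\|T_k(a_t)\|_p\le C5^k$. Using (25) and the independence of $\zeta_t$ and $T_k(a_t)$, we get
$$\|\mathcal R_t\|_p\le C\sum_{k\ge3}\frac{k\,5^k}{\sqrt{k!}}\Big(\frac pt\Big)^{k/2}\le C\Big(\frac pt\Big)^{3/2},\qquad\int_p^\infty\|\mathcal R_t\|_p\,dt\le Cp.\tag{29}$$

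For the first term of (28), compare Riemann sums with right and with left endpoints. This gives
$$\sqrt2\int_p^T\frac{\operatorname{div}(\rho_tu_t)}{\rho_t}(Z_t)\,dt=\int_p^T\langle u_t(Z_t),\overleftarrow d\,\overline B_t\rangle-\int_p^T\langle u_t(Z_t),dB_t\rangle,$$
where the first integral on the right is an Itô integral in reversed time. Each integral on the right is the terminal value of a continuous martingale with quadratic variation $\int_p^T|u_t(Z_t)|^2dt$.

For continuous martingales, the Burkholder–Davis–Gundy inequality in $L^p$ holds with constant $C\sqrt p$ [19]. By (24) and (27), each integral therefore has $L^p$ norm at most
$$C\sqrt p\Big(\int_p^\infty\|U(a_t)\|_p^2\,dt\Big)^{1/2}\le C\sqrt p\Big(\int_p^\infty\big(p|\Sigma^{1/2}a_t|^2+p^2t^{-2}\big)dt\Big)^{1/2}\le Cp.$$

Together with (28), (29) and Fatou's lemma, this shows that the last term of (26) contributes at most $Cp$. Proposition 8 is proved. □
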